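# Global convergence of a nonmonotone flexible filter method: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Li and Hou (2016) state that every cluster point of their nonmonotone flexible filter method is a KKT point. We show that this is false under their assumptions, and remains false if the Mangasarian-Fromovitz constraint qualification (MFCQ) is added. We then give a short, self-contained proof of a corrected theorem. It keeps their smoothness and boundedness assumptions, and also assumes bounded trust region radii and MFCQ at every cluster point, feasible or not. Under these assumptions, every cluster point is a KKT point once two safeguards are added to the method. The same proof covers the method without safeguards whenever its constraint violations are summable.

**MSC:** Primary 90C30; secondary 65K05

**Keywords:** nonmonotone; filter; funnel; global convergence; trust region; counterexample

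## 1 Introduction

This paper concerns the problem

$$
\text{(P)}\qquad \min f(x)\quad \text{s.t.}\quad c_i(x)\le 0,\quad i\in I=\{1,\dots,m\},
$$

with twice continuously differentiable $f,c_i:\mathbb R^n\to\mathbb R$. Put $g=\nabla f$ and $h(x)=\max\{0,c_1(x),\dots,c_m(x)\}$. We write $g_k=g(x_k)$ and $h_k=h(x_k)$, and $\|\cdot\|$ is the maximum norm.

Filter methods, introduced by Fletcher and Leyffer [2], accept a step if it improves either $f$ or $h$. Fletcher, Leyffer and Toint [3] analyzed a filter-SQP method and obtained one stationary cluster point. Gonzaga, Karas and Vanti [4] and Karas, Oening and Ribeiro [5] gave filter methods for which, under suitable hypotheses, all cluster points are stationary. Funnel methods replace the filter by a decreasing bound on $h$; see Gould and Toint [6] and Kiessling, Leyffer and Vanaret [7], who trace the idea to Zoppke-Donaldson. Shen *et al.* [8] combined such a bound with nonmonotone acceptance and an always feasible subproblem. For their method, every feasible cluster point satisfying a condition weaker than MFCQ is a KKT point.

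Su, Li and Hou [1] proposed a filter that compares a trial point only with the last few iterates and replaces $f$ by $f+\delta h$, with an adaptive $\delta$. Their Theorem 1 asserts that every cluster point of an infinite run is a KKT point. It is stated after a series of lemmas, with no proof of its own.

**That theorem is false, so it cannot be proved at its stated strength.** One reason is that it assumes no constraint qualification. The other is that the method can alternate forever between two infeasible points, even when MFCQ holds on the whole segment joining them.

We therefore prove a corrected theorem with the same conclusion about every cluster point. To the assumptions of [1] we add bounded radii and MFCQ at the cluster points. The theorem applies to the original method if $\sum h_k<\infty$, and to a safeguarded method without this condition.

The proof has one main step: the relaxed reductions are absolutely summable. Near a non-KKT point they dominate the step lengths, so the iterates are trapped there. The reductions then stay bounded away from zero, a contradiction. We use Taylor's theorem and Farkas' lemma, and no lemma of [1]. We need no multiplier estimates, no positive definite matrices, no proof that the steps tend to zero, and no case distinction on whether a type of step occurs infinitely often.

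Several ingredients are borrowed. The decreasing bound is the funnel of [6, 7], and the safeguarded method is closest in design to [8]. Lemma 1(c) is a version of the local estimate in [3]. Lemma 2 adapts the nonmonotone arguments of [11, 12] to summable errors. Bounding path length by reduction is a classical trust region technique [13]. All of these are proved below in the form needed.

Section 2 recalls the subproblem and the filter, and Section 3 states the two algorithms. Section 4 proves the corrected theorem. The counterexamples are in Section 5, and Section 6 concludes.

## 2 The SQP subproblem and the nonmonotone flexible filter

### 2.1 The SQP subproblem

The subproblem of [1] comes from Zhou [10]; see also Burke and Han [9]. Given $x_k$, a symmetric matrix $H_k$ and a radius $\rho>0$, let

$$
\Psi^+=\min_{\|d\|\le\rho}\ \max\Big\{0,\ \max_{i\in I}\big[c_i(x_k)+\nabla c_i(x_k)^Td\big]\Big\},
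$$

so that $0\le\Psi^+\le h_k$. A *trial step* $d$ is a global solution of

$$
\min\ q_k(d)=g_k^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad c_i(x_k)+\nabla c_i(x_k)^Td\le\Psi^+\ \ (i\in I),\quad\|d\|\le\rho. \tag{1}
$$

Put $\mathrm{pred}=-q_k(d)$, $x^+=x_k+d$ and $h^+=h(x^+)$.

### 2.2 The filter and its self-adaptive parameter

A trial point is assigned the value $l^+=f(x^+)+\delta h^+$, which becomes $l_{k+1}$ if the point is accepted. Initially $\delta=0$ and $l_0=f(x_0)$. Depending on the position of $(h^+,l^+)$, the rule of [1] keeps $\delta$ or replaces it by

$$
\min\{\rho,\delta+\omega\}\quad\text{or}\quad\max\{-\rho,\delta-\omega\},\qquad \omega=\Big|\frac{l_k-l^+}{h_k-h^+}\Big|. \tag{2}
$$

Our proof uses only one property of this rule: if all radii are at most $\rho_{\max}$, then $|\delta|\le\rho_{\max}$ throughout.

Fix an integer $M\ge1$ and $\lambda\in(0,1]$. Let $m(0)=1$ and $m(k)=\min\{k,M\}$ for $k\ge1$. With weights $\lambda_{kr}\ge\lambda$ summing to one, define

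$$
\bar h_k=\max_{0\le r<m(k)}h_{k-r},\qquad L_k=\max\Big\{l_k,\sum_{r=0}^{m(k)-1}\lambda_{kr}l_{k-r}\Big\},\qquad \mathrm{rared}=L_k-l^+.
$$

Fix also $0<\gamma<\beta<1$ and $0<\eta<1$.

**Definition 1** Given a bound $u_k>0$, a trial is *regular* if it passes all three tests

$$
h^+\le\beta u_k, \tag{3}
$$

$$
h^+\le\beta\bar h_k\quad\text{or}\quad\mathrm{rared}\ge\gamma h^+, \tag{4}
$$

$$
\mathrm{rared}>\eta\,\mathrm{pred}\quad\text{or}\quad\bar h_k>\tfrac12\|d\|^{1/2}. \tag{5}
$$

In [1], these are the bound imposed by the filter entry $(u,-\infty)$, the criterion of Definition 4, and the test in Step 5.

## 3 The algorithm and a safeguarded version

The method of [1] is as follows.

**Algorithm A**

- *Step 0.* Choose $x_0$, $H_0$, $u_0>0$, constants $0<\gamma_0<\gamma_1\le1<\gamma_2$, and radii $0<\rho_{\min}\le\rho<1$. Set $k=0$.
- *Step 1.* Solve (1). Stop if $d=0$.
- *Step 2.* Evaluate the trial. If (3) and (4) hold, update $\delta$.
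- *Step 3.* Accept the trial if it is regular. Otherwise replace $\rho$ by a number in $[\gamma_0\rho,\gamma_1\rho]$ and return to Step 1.
- *Step 4.* Set $x_{k+1}=x^+$, $l_{k+1}=l^+$ and $u_{k+1}=u_k$. Choose $H_{k+1}$ and a new radius in $[\rho,\gamma_2\rho]$, raised to $\rho_{\min}$ if necessary. Increase $k$ and return to Step 1.

The symbols $\rho_k$, $d_k$, $\mathrm{pred}_k$ and $\mathrm{rared}_k$ always refer to the accepted trial of iteration $k$.

**Remark 1** The text of [1] needs some interpretation. We take the sign of rared from its equation (22), since its (12) has the opposite sign. We reject a trial that fails the filter, although its Step 3 as printed passes that trial on. We follow its Step 5 where this differs from its display (11). Finally, we put $x_0$ in the otherwise empty initial window. Remark 3 shows that the theorem of [1] also fails under the alternative readings.

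**Algorithm B** Take $u_0\ge h_0$ and make two changes to Algorithm A.

- In Step 3, also accept the trial if

$$
\|d\|\le h_k\quad\text{and}\quad h^+\le\beta h_k+(1-\beta)\Psi^+. \tag{6}
$$

- In Step 4, if $\mathrm{rared}_k<\gamma h_{k+1}$, set instead $u_{k+1}=\max\{\beta u_k,h_{k+1}\}$.

The first change prevents endless rejection at an infeasible point satisfying MFCQ, and the second prevents cycling. Neither requires another subproblem or function evaluation.

Since (6) implies $h^+\le h_k$, induction gives, for both algorithms,

$$
h_{k+1}\le u_{k+1},\qquad \beta u_k\le u_{k+1}\le u_k,\qquad\text{and hence}\quad \bar h_k\le\beta^{1-M}u_k\quad(k\ge M). \tag{7}
$$

Each iteration starts with a radius of at least $\rho_{\min}$, and a reduction cannot jump over an interval $[\gamma_0b,b]$. Thus, for $0<b\le\rho_{\min}$,

$$
\text{if iteration }k\text{ rejects no trial with }\rho\in[\gamma_0b,b],\text{ then }\rho_k\ge\gamma_0b. \tag{8}
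$$

## 4 The convergence properties

As in [1], MFCQ is defined at infeasible points as well as feasible ones.

**Definition 2** MFCQ holds at $x$ if some $z$ satisfies $\nabla c_i(x)^Tz<0$ for all $i$ with $c_i(x)\ge0$.

**Assumptions**

- A1. The functions $f$ and $c_i$ are of class $C^2$.
- A2. All iterates and trial points lie in a compact convex set $S$.
- A3. The sequence $\{H_k\}$ is bounded.
- A4. The gradients $\nabla c_i$ are bounded on $S$.
- A5. All trial radii are at most a constant $\rho_{\max}$.
- A6. MFCQ holds at every cluster point of $\{x_k\}$.

A1–A4 are the assumptions of [1]. A5 can always be enforced in Step 4.

Below, $C$ denotes a positive constant that may change from line to line. It does not depend on $k$, on the trial, or on the small parameter $\kappa$. Under A1–A5, the values of $\delta$ and $l_k$ are bounded. Taylor's theorem and $L_k\ge l_k$ then give, for every trial,

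$$
h^+\le\Psi^++C\|d\|^2,\qquad|\mathrm{pred}|\le C\|d\|,\qquad\mathrm{rared}\ge\mathrm{pred}-C\big(\|d\|^2+h_k+h^+\big). \tag{9}
$$

By (5), (6) and the boundedness of $h$ on $S$, every accepted step of either algorithm satisfies

$$
\mathrm{rared}_k>\eta\,\mathrm{pred}_k\quad\text{or}\quad\|d_k\|\le C\bar h_k. \tag{10}
$$

**Lemma 1** *Let A1–A5 hold, and let MFCQ hold on a nonempty compact set $X\subset S$. There is $\varepsilon>0$ such that, for all sufficiently small $\kappa\in(0,1)$, every trial made at an iterate with $\operatorname{dist}(x_k,X)\le\varepsilon$ has the following properties.*

*(a) $\Psi^+\le\max\{0,h_k-\kappa\rho\}$ and $\mathrm{pred}\ge-Ch_k$.*

*(b) If $\rho\le\kappa h_k$, then (6) holds.*

*(c) Suppose $X=\{x^*\}$, where $x^*$ is feasible and not a KKT point. If $h_k\le\kappa\rho$, then $\mathrm{pred}\ge\kappa\rho$. If also $\rho\le\kappa\sqrt{u_k}$, then the trial is regular.*

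*Proof* At $\bar x\in X$, take a unit vector $z$ as in Definition 2. Near $\bar x$, the constraints with $c_i(\bar x)\ge0$ have uniformly negative slope along $z$, and the others have uniformly negative values. A finite cover of $X$ therefore yields $\varepsilon\in(0,1)$ such that, whenever $\operatorname{dist}(x_k,X)\le\varepsilon$, some unit vector $z$ satisfies

$$
c_i(x_k)+t\nabla c_i(x_k)^Tz\le\max\{0,h_k-\varepsilon t\}\qquad(i\in I,\ 0\le t\le\varepsilon). \tag{11}
$$

In the setting of (c), Farkas' lemma gives $w$ with $g(x^*)^Tw<0$ and $\nabla c_i(x^*)^Tw\le0$ for all active $i$. Adding a small multiple of an MFCQ vector and normalizing, we may choose the $z$ above with $g(x^*)^Tz<0$. By A3, after decreasing $\varepsilon$ we then also have

$$
q_k(tz)\le-\varepsilon t\qquad(0\le t\le\varepsilon). \tag{12}
$$

Put $\tau=\min\{\rho,\varepsilon\}$ and $\sigma=\varepsilon\min\{1,\varepsilon/\rho_{\max}\}$, so that $\varepsilon\tau\ge\sigma\rho$. Take $\kappa\le\sigma$.

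(a) Inequality (11) with $t=\tau$ gives $\Psi^+\le\max\{0,h_k-\sigma\rho\}$, which implies the first claim. If $h_k\le\varepsilon\tau$, then $(h_k/\varepsilon)z$ is feasible for (1), so $\mathrm{pred}\ge-Ch_k$. Otherwise $\|d\|\le\rho<h_k/\sigma$, and (9) gives the same bound.

(b) Here $h_k-\Psi^+\ge\sigma\rho$ and $\rho\le\kappa\max_Sh$. For small $\kappa$, (9) gives

$$
h^+-\Psi^+\le C\rho^2\le\beta\sigma\rho\le\beta(h_k-\Psi^+).
$$

Also $\|d\|\le\rho\le h_k$, so (6) holds.

(c) Since $h_k\le\varepsilon\tau$, (11) shows that $\Psi^+=0$ and that $\tau z$ is feasible for (1). By (12), $\mathrm{pred}\ge\sigma\rho\ge\kappa\rho$.

If also $\rho\le\kappa\sqrt{u_k}$, then $h^+\le C\rho^2\le C\kappa^2u_k$, which gives (3) for small $\kappa$. As $u_k\le u_0$, each of $\|d\|^2$, $h_k$ and $h^+$ is at most $C\kappa\rho$. Hence, by (9),

$$
\mathrm{rared}-\eta\,\mathrm{pred}-\gamma h^+\ge\big((1-\eta)\sigma-C\kappa\big)\rho>0
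$$

for small $\kappa$. This gives (4) and (5). □

We always take $\kappa$ so small that $\kappa\max_Sh$ and $\kappa\sqrt{u_0}$ are at most $\rho_{\min}$, so that (8) applies.

**Remark 2** Under A1–A5 with $\gamma_1<1$, Algorithm B accepts a nonzero step after finitely many trials at any non-KKT iterate satisfying MFCQ. To see this, take $X=\{x_k\}$. If $h_k>0$, then (a) makes $d=0$ infeasible for (1), and (b) ends the rejections. If $h_k=0$, then (c) gives $\mathrm{pred}>0$ and ends the rejections.

**Lemma 2** *Let A1–A5 hold for an infinite run. If the negative parts of $\mathrm{rared}_k$ are summable, then $\sum_k|\mathrm{rared}_k|<\infty$.*

*Proof* Write $\mathrm{rared}_k=a_k-e_k$, where $a_k$ and $e_k$ are the positive and negative parts. For $k\ge M$, consider the bounded sequences

$$
p_k=l_k+\sum_{j\ge k}e_j,\qquad P_k=\max_{0\le r<M}p_{k-r},
$$

with $p_k$ defined by the same formula for $k<M$. Since $\lambda_{k0}\ge\lambda$, we have $L_k\le\lambda l_k+(1-\lambda)\max_{0\le r<M}l_{k-r}$. The tails $\sum_{j\ge k}e_j$ are nonincreasing and $l_{k+1}=L_k-a_k+e_k$, so

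$$
p_{k+1}\le\lambda p_k+(1-\lambda)P_k-a_k.
$$

Thus $P_k$ is nonincreasing, and induction on $j\ge0$ gives $p_{k+1+j}\le P_k-\lambda^ja_k$. Taking the maximum over $0\le j<M$ yields

$$
\lambda^{M-1}a_k\le P_k-P_{k+M}.
$$

The right side telescopes, so $\sum a_k<\infty$. □

**Lemma 3** *Let A1–A6 hold. Consider an infinite run of Algorithm B, or an infinite run of Algorithm A with $\sum h_k<\infty$. Then $\sum|\mathrm{rared}_k|<\infty$ and $\sum h_k<\infty$.*

*Proof* Let $X$ be the set of cluster points. It is compact and $\operatorname{dist}(x_k,X)\to0$, so Lemma 1 applies for all large $k$. Using Lemma 1(a) in the first alternative of (10), and (9) in the second, we obtain

$$
\mathrm{rared}_k\ge-C(\bar h_k+h_{k+1})\qquad\text{for large }k. \tag{13}
$$

For Algorithm A the right side is summable by hypothesis, and Lemma 2 finishes the proof.

For Algorithm B, let $T=\{k:\mathrm{rared}_k<\gamma h_{k+1}\}$ and $\theta=1-(1-\beta)\gamma_0\kappa^2\in(\beta,1)$. We claim that $u_{k+1}\le\theta u_k$ for large $k\in T$. If the step is regular, (3) gives $u_{k+1}=\beta u_k$. Otherwise (6) holds, so $h_k>0$. Lemma 1(b) and (8) give $\rho_k\ge\gamma_0\kappa h_k$, and Lemma 1(a) then gives $\Psi^+\le(1-\gamma_0\kappa^2)h_k$. By (6), $h_{k+1}\le\theta h_k\le\theta u_k$, which proves the claim.

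Since $u_k$ is nonincreasing, it follows that $\sum_{k\in T}u_k<\infty$. By (7) and (13), $\mathrm{rared}_k\ge-Cu_k$ for large $k\in T$, while $\mathrm{rared}_k\ge0$ outside $T$. Lemma 2 gives $\sum|\mathrm{rared}_k|<\infty$. Finally, $h_{k+1}\le u_k$ on $T$ and $h_{k+1}\le\mathrm{rared}_k/\gamma$ outside $T$, so $\sum h_k<\infty$. □

**Theorem 1** *Let A1–A6 hold, and let $\{x_k\}$ be an infinite sequence generated either by Algorithm B, or by Algorithm A with $\sum h_k<\infty$. Then every cluster point of $\{x_k\}$ is a KKT point of (P).*

*Proof* By Lemma 3, every cluster point $x^*$ is feasible. Suppose that $x^*$ is not a KKT point. Take $\varepsilon$ and $\kappa$ from Lemma 1 with $X=\{x^*\}$, and let $K=\{k:\|x_k-x^*\|\le\varepsilon\}$.

The quantity $\bar h_k+h_{k+1}$ tends to zero, and it is $O(u_k)$ by (7). Its square is therefore $o(u_k)$, that is,

$$
\bar h_k+h_{k+1}=o(\sqrt{u_k}). \tag{14}
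$$

For large $k\in K$, every radius $\rho\ge\gamma_0\kappa\sqrt{u_k}$ thus satisfies $h_k\le\kappa\rho$. Lemma 1(c), (8) with $b=\kappa\sqrt{u_k}$, and (9) give

$$
\rho_k\ge\gamma_0\kappa\sqrt{u_k},\qquad C\|d_k\|\ge\mathrm{pred}_k\ge\kappa\rho_k.
$$

By (14), this excludes the second alternative of (10). Using (14) once more, we obtain for all large $k\in K$

$$
\mathrm{rared}_k>\eta\kappa\rho_k\ge\eta\gamma_0\kappa^2\sqrt{u_k}\ge\gamma h_{k+1}. \tag{15}
$$

In particular, $u_{k+1}=u_k$ and $\|d_k\|\le\mathrm{rared}_k/(\eta\kappa)$ for these $k$.

By Lemma 3, there is an arbitrarily large $j$ with

$$
\|x_j-x^*\|+\frac1{\eta\kappa}\sum_{k\ge j}|\mathrm{rared}_k|\le\varepsilon.
$$

By induction, every $k\ge j$ belongs to $K$ and has $u_k=u_j>0$. Then (15) bounds $\mathrm{rared}_k$ away from zero, contradicting Lemma 3. □

## 5 Counterexamples

In all examples we use the values $\beta=0.9$ and $\gamma=0.1$ of [1], and take $u_0=100$. Every iteration starts with $\rho=\frac12$, as Step 4 permits, so $|\delta|\le\frac12$. The memory $M$ and the weights are arbitrary.

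**Example 1 (Algorithm A cycles under A1–A6)** Let $n=1$, $\varphi(y)=4y-y^3-1$, and

$$
f(x)=-16x,\qquad c_1(x)=\varphi(-4x),\qquad c_2(x)=2\varphi(4x).
$$

Take $S=[-\frac14,\frac14]$, $x_0=-\frac14$ and any bounded sequence $\{H_k\}$. We have $\varphi'\ge1$ on $[-1,1]$ and $\varphi(0)<0$. So at each point of $S$ at most one constraint is nonnegative, and its derivative is nonzero. Thus MFCQ holds throughout $S$, and $0$ is strictly feasible.

At the endpoints of $S$ the data are as follows.

| $x$ | $f$ | $h$ | linearized $c_1$ | linearized $c_2$ | feasible set of (1) |
|---|---|---|---|---|---|
| $-\frac14$ | $4$ | $2$ | $2-4d$ | $-8+8d$ | $\{\frac12\}$ |
| $\frac14$ | $-4$ | $4$ | $-4-4d$ | $4+8d$ | $\{-\frac12\}$ |

In both rows $\Psi^+=0$, and the trial point is the other endpoint. Test (3) holds, and (5) holds because $\bar h_k\ge2$. Test (4) holds in both directions:

- From $-\frac14$, we have $L_k\ge l_k\ge3$ and $l^+\le-2$, so $\mathrm{rared}\ge5>\gamma h^+$.
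- From $\frac14$, we have $h^+=2\le4\beta\le\beta\bar h_k$.

Hence $x_k=(-1)^{k+1}/4$ for all $k$, and both cluster points are infeasible.

This refutes Theorem 1 and Lemmas 4 and 5 of [1]. The proof of Lemma 4 there treats each alternative of (4) as if it held at every iteration, although the two can alternate.

**Example 2 (A6 cannot be dropped)** Write $x=(s,t)$ and let

$$
f=-t,\qquad c_1=s^2,\qquad c_2=st.
$$

Let every $H_k$ be the identity, and take $x_0=(s_0,0)$ with $0<s_0\le\frac12$. At $(s,0)$ with $0<s\le\frac12$ we have $\Psi^+=0$, and the linearized constraints reduce to $d_s\le-s/2$ and $d_t\le0$. The solution of (1) is $d=(-s/2,0)$.

Thus $h^+=h_k/4$, which gives (3) and (4) for both algorithms. By (2), $\delta$ and $l_k$ remain zero. So $\mathrm{rared}=0>-\eta s^2/8=\eta\,\mathrm{pred}$, which gives (5).

Both algorithms therefore generate $x_k=(2^{-k}s_0,0)$. Assumptions A1–A5 hold and $\sum h_k<\infty$. The limit $(0,0)$ is not a KKT point, since both constraint gradients vanish there and $g=(0,-1)^T$.

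**Remark 3** Every trial in these two examples passes the filter, so the reading of Step 3 in [1] is irrelevant. The sign of rared in (5) is also irrelevant: Example 1 uses the second alternative, and Example 2 has $\mathrm{rared}=0$. For small $s_0$, Example 2 also satisfies both inequalities in display (11) of [1], because at $(s,0)$ we have $\bar h_k\le4^Ms^2\le\frac12(s/2)^{1/2}$.

**Example 3 (why (6) is added)** Let $f=0$, $c_1(x)=x$ and $x_0=10$. For every $\rho\le\frac12$ the trial step is $d=-\rho$. Then $h^+\ge9.5>\beta\bar h_0$ and $\mathrm{rared}=0<\gamma h^+$, so (4) fails. Algorithm A, read as in Remark 1, never completes its first iteration. Algorithm B accepts the first trial by (6).

## 6 Conclusions

The convergence theorem of [1] is false as stated, and adding MFCQ does not repair it. Under the assumptions of [1], together with bounded radii and MFCQ at the cluster points, its conclusion holds for the original method whenever the violations are summable. With two safeguards, summability follows from those same assumptions. Example 1 shows that the summability hypothesis for the original method cannot simply be deleted, and Example 2 shows the same for the constraint qualification. We make no claim about the numerical performance or local convergence rate of the safeguarded method.
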